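# A short proof of the replicated Kac-Rice formula for asymmetric Generalized Lotka-Volterra equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ros, Roy, Biroli and Bunin obtain the quenched complexity of the random Generalized Lotka-Volterra equations from an explicit action, which governs the mean number of $n$-tuples of uninvadable equilibria with given order parameters. We give a short rigorous proof of this formula for every integer $n\ge1$, asymmetry $|\gamma|<1$, diversity $0<\phi<1$ and non-singular overlap matrix, replica symmetric or not. The determinant term is read off from the fact that a generic linear system has one solution, so no eigenvalue density is needed. Their complexity functional follows by substitution. That its saddle point describes typical samples is the replica hypothesis, which they assume and which we do not prove. Without this hypothesis, we prove that the typical number of equilibria is exponentially smaller than the mean at every diversity that does not solve the cavity equation. This confirms their main qualitative conclusion, and refutes the reported equality of quenched and annealed complexities below the cavity diversity.

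## 1. Introduction

Large systems with random interactions lose stability when the interactions become too heterogeneous [4]. In nonlinear models this often comes with exponentially many equilibria, whose growth rate is called the complexity. With asymmetric interactions there is no energy landscape, and the equilibria must be counted directly. The Kac-Rice formula gives their *average* number [5, 6]. Its replicated version [7] addresses their *typical* number, by counting $n$-tuples of equilibria and continuing the result to $n=0$.

Ros, Roy, Biroli and Bunin [1] carried out this program for the Generalized Lotka-Volterra equations; see also [2]. Their main result is the action $\mathcal A_n$ for $n$-tuples, together with the functional $\bar{\mathcal A}$ that it yields at $n=0$. Later work on the model [3] follows the same derivation. Its hardest ingredient is a conditional expectation of $n$ correlated determinants. In [1] this requires the elliptic law, a large deviation principle for spectra, a heuristic extension of that principle to $n$ conditioned matrices, and a double integral evaluated by resumming a series.

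Here all four steps are removed. An elementary estimate shows that each determinant contributes the same factor, whatever the conditioning. This factor also appears in the Kac-Rice formula for a *linear* system, where the count is one, and this fixes its value. In addition, a rotation replaces the inversion of the covariance of the forces, and a change of variables removes the sums over surviving species. Replica symmetry is never used in the proof.

Ref. [1] is a physics paper, and its result consists of a calculation and a hypothesis. We prove the calculation, in a more general form (Theorem 1). We do not prove the hypothesis that the replica symmetric saddle point at $n=0$ gives the typical count, so we fall short of an unconditional formula for the quenched complexity. We do prove, without replicas, that typical and average counts differ exponentially away from the cavity diversity (Theorem 2). This holds also below that diversity, where equality is stated in [1, Sec. 5.1] and expected in [3].

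The closest rigorous work is Touboul's first-moment calculation for smooth neural networks with independent couplings [9]. It also avoids limiting spectra, by combining an exact second moment of the determinant with a self-averaging estimate. Our self-averaging estimate uses known devices: concentration of a regularized determinant, as in [10], and the distance method of Tao and Vu [11], also used in [9]. The change of variables is standard for complementarity problems [13], and the Gaussian conditioning is of the kind used in [14]. Theorem 2 compares planted and typical samples, as is done for constraint satisfaction problems [15]. Problems with a known number of solutions are a familiar check on Kac-Rice formulas; here one of them replaces the spectral calculation.

Section 2 defines the model. Section 3 states and proves the formula for the action, with three lemmas proved in the Appendix. Section 4 compares typical and average counts, Section 5 treats uncorrelated interactions, and Section 6 concludes.

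## 2. The model and its equilibria

The abundances $N_i\ge0$ of $S$ species obey $\dot N_i=N_iF_i(N)$, where
$$
F(N)=h\mathbf 1-N-WN,\qquad h=\kappa-\mu m,\qquad m=\frac1S\sum_iN_i .
$$
The matrix $W$ is centered Gaussian, with $\langle W_{ij}W_{i'j'}\rangle=\frac{\sigma^2}{S}(\delta_{ii'}\delta_{jj'}+\gamma\,\delta_{ij'}\delta_{ji'})$. Throughout, we fix
$$
\kappa>0,\qquad \sigma>0,\qquad \mu\in\mathbb R,\qquad |\gamma|<1,\qquad 0<\phi<1,
$$
and set $k=\lfloor S\phi\rfloor$. The range $|\gamma|<1$ is the one that [1] sets out to study. We take $S$ large, and constants $C$ do not depend on $S$.

Write $A_\pm=(A\pm A^T)/2$, and let $\|A\|$ be the Frobenius norm. The density of $W$ is proportional to
$$
\exp\Big[-\frac{S}{2\sigma^2}\Big(\frac{\|W_+\|^2}{1+\gamma}+\frac{\|W_-\|^2}{1-\gamma}\Big)\Big].\tag{1}
$$
In particular, $W$ has the same law in every orthonormal basis.

### 2.1 Uninvadable equilibria: one variable per species

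Let $f=F(N)$. The configuration $N$ is an *uninvadable equilibrium* if each species has either $N_i>0$ and $f_i=0$, or $N_i=0$ and $f_i<0$. We consider only these equilibria. Both vectors are encoded in $X=N+f$, through $N=\max(X,0)$ and $f=\min(X,0)$. Equilibria are then the vectors $X$ without zero entries that solve
$$
WN=Y,\qquad Y:=h\mathbf 1-X. \tag{2}
$$

### 2.2 Counting: typical and average numbers

Let $\mathcal N(\phi)$ be the number of equilibria with exactly $k$ species present. Almost surely each support carries at most one equilibrium, so $\mathcal N(\phi)\le2^S$. We set
$$
\Sigma^{(A)}(\phi)=\limsup_{S\to\infty}\frac{\log\langle\mathcal N(\phi)\rangle}{S},\qquad
\Sigma^{(Q)}(\phi)=\limsup_{S\to\infty}\frac{\langle\log(1+\mathcal N(\phi))\rangle}{S}.
$$
As in [8], we add one because $\mathcal N(\phi)$ vanishes with positive probability.

## 3. Obtaining the action: a Kac-Rice calculation without spectra

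### 3.1 Order parameters and the main theorem

Take $n$ configurations $X^1,\dots,X^n$, viewed as the columns of an $S\times n$ matrix $X$. For one row of $X$, let $T$ be the list
$$
N^a,\qquad f^a,\qquad N^aN^b\ (a\le b),\qquad f^af^b\ (a\le b),\qquad N^af^b\ (a\ne b),\qquad \mathbb 1_{X^a>0}.
$$
Its average over the $S$ rows is the vector of order parameters $\mathbf x(X)=(m_a,p_a,q_{ab},\xi_{ab},z_{ab},\phi_a)$. Put $z_{aa}=0$ and $h_a=\kappa-\mu m_a$. The matrices $Q=N^TN/S$, $K=N^TY/S$ and $V=Y^TY/S$ depend only on $\mathbf x$:
$$
Q_{ab}=q_{ab},\qquad K_{ab}=m_ah_b-q_{ab}-z_{ab},
$$
$$
V_{ab}=h_ah_b-h_a(m_b+p_b)-h_b(m_a+p_a)+q_{ab}+\xi_{ab}+z_{ab}+z_{ba}.
$$

For real conjugate parameters $\hat{\mathbf x}$, the action is
$$
\mathcal A_n(\mathbf x,\hat{\mathbf x})=\mathfrak p_n(\mathbf x)+n\,\mathfrak d(\phi)+\hat{\mathbf x}\cdot\mathbf x+\mathcal J_n(\hat{\mathbf x}),\qquad
\mathcal J_n(\hat{\mathbf x})=\log\int_{\mathbb R^n}e^{-\hat{\mathbf x}\cdot T}\,dX^1\cdots dX^n. \tag{3}
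$$
The force term is
$$
\mathfrak p_n=-\frac12\log\det(2\pi\sigma^2Q)-\frac1{2\sigma^2}\operatorname{tr}\Big[Q^{-1}V-\frac{\gamma}{1+\gamma}(Q^{-1}K_+)^2-\frac{\gamma}{1-\gamma}(Q^{-1}K_-)^2\Big]. \tag{4}
$$
With $\phi_{\rm May}=[\sigma(1+\gamma)]^{-2}$ and $s_\phi=\sqrt{1-4\gamma\sigma^2\phi}$, the determinant term is
$$
\mathfrak d(\phi)=\begin{cases}
\phi\Big[\log\dfrac{1+s_\phi}{2}+\dfrac1{1+s_\phi}-\dfrac12\Big],&\phi\le\phi_{\rm May},\\[3mm]
\dfrac\phi2\big[\log(\sigma^2\phi)-1\big]+\dfrac1{2\sigma^2(1+\gamma)},&\phi>\phi_{\rm May}.
\end{cases}\tag{5}
$$
This is the function of [1], since $\phi/(1+s_\phi)=(1-s_\phi)/(4\gamma\sigma^2)$.

**Theorem 1.** *Let $n\ge1$ be an integer, and let $\mathbf x$ have $Q$ positive definite and all $\phi_a=\phi$. Let $\mathcal N_n(\mathbf x,\epsilon)$ be the number of $n$-tuples of equilibria, each with $k$ species present, such that $|\mathbf x(X)-\mathbf x|<\epsilon$. Then*
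$$
\lim_{\epsilon\to0}\limsup_{S\to\infty}\frac1S\log\langle\mathcal N_n(\mathbf x,\epsilon)\rangle=\inf_{\hat{\mathbf x}}\mathcal A_n(\mathbf x,\hat{\mathbf x}),
$$
*and the same holds with $\liminf$.*

This is the contribution of the order parameters $\mathbf x$ to the moment $\langle\mathcal N(\phi)^n\rangle$. Ref. [1] computes it for replica symmetric $\mathbf x$.

### 3.2 Replica symmetric parameters and the limit $n\to0$

We first recover the functionals of [1, Sec. 3.2]. Let $\mathbf x$ be invariant under permutations of the replicas, with values $m,p$, diagonal overlaps $q_1,\xi_1$ and off-diagonal overlaps $q_0,\xi_0,z$. Since $\mathcal A_n$ is convex in $\hat{\mathbf x}$, the infimum may be restricted to symmetric $\hat{\mathbf x}$.

The matrices $Q,K,V$ are now symmetric and share their eigenvectors. Put $D=q_1-q_0$ and
$$
\omega=(D,\ z-D,\ D+\xi_1-\xi_0-2z),\qquad
\omega_0=(q_0,\ hm-q_0-z,\ h^2-2h(m+p)+q_0+\xi_0+2z).
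$$
The triple of eigenvalues is $\omega+n\omega_0$ on the constant vector and $\omega$ on its orthogonal complement. Hence
$$
\mathfrak p_n=(n-1)P(\omega)+P(\omega+n\omega_0),\qquad
P(Q,K,V)=-\frac{\log(2\pi\sigma^2Q)}2-\frac{V}{2\sigma^2Q}+\frac{\gamma K^2}{2\sigma^2(1+\gamma)Q^2}.
$$

As in [1], suppose that $2\hat q_1>\hat q_0$, that $2\hat\xi_1>\hat\xi_0$, and that $-\begin{pmatrix}\hat q_0&\hat z\\ \hat z&\hat\xi_0\end{pmatrix}$ is positive definite. Let $(\zeta_1,\zeta_2)$ be centered Gaussian with this covariance. Because $N^af^a=0$, averaging $\exp(\zeta_1\sum_aN^a+\zeta_2\sum_af^a)$ produces exactly the couplings between replicas in (3). Thus $\mathcal J_n=\log\mathbb E_\zeta\mathcal Z^n$, where
$$
\mathcal Z=e^{-\hat\phi}\int_0^\infty e^{-(\hat q_1-\hat q_0/2)N^2-(\hat m-\zeta_1)N}dN+\int_{-\infty}^0e^{-(\hat\xi_1-\hat\xi_0/2)f^2-(\hat p-\zeta_2)f}df .
$$

At $n=1$ these expressions give the annealed functional of [1]. They also make sense for small real $n$, where $\mathcal A_n=n\bar{\mathcal A}+O(n^2)$ with
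$$
\bar{\mathcal A}=\bar{\mathfrak p}+\mathfrak d(\phi)+\hat q_1q_1+\hat\xi_1\xi_1+\hat mm+\hat pp+\hat\phi\phi-\tfrac12(\hat q_0q_0+\hat\xi_0\xi_0)-\hat zz+\mathbb E_\zeta\log\mathcal Z. \tag{6}
$$
Here $\bar{\mathfrak p}=P(\omega)+\omega_0\cdot\nabla P(\omega)$, that is,
$$
\begin{aligned}
\bar{\mathfrak p}={}&-\frac{\log(2\pi\sigma^2D)}2-\frac{q_0}{2D}-\frac1{2\sigma^2}\Big[\frac{h^2-2hp+\xi_1}{D}+\frac{q_0(\xi_0-\xi_1)}{D^2}\Big]\\
&-\frac1{2\sigma^2(1+\gamma)}\Big[1+\frac{2q_0z-2hm(D+\gamma z)}{D^2}+\frac{\gamma z^2(q_1+q_0)}{D^3}\Big].
\end{aligned}
$$
Term by term, (6) is the quenched functional of [1], where $\mathcal Z$ is written with error functions. It therefore has the same self-consistent equations and the same saddle points. The replica hypothesis identifies the saddle point value with the quenched complexity. Nothing below uses that hypothesis.

### 3.3 The three factors of the Kac-Rice integral

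The proof of Theorem 1 relies on three textbook results.

* **Kac-Rice formula** [16, Thms. 6.2 and 6.4]. Let $\Psi$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Suppose each $\Psi(X)$ is non-degenerate and almost surely no zero is singular. Then the mean number of zeros in a Borel set is the integral, over that set, of the density of $\Psi(X)$ at $0$ times $\langle|\det\Psi'(X)|\mid\Psi(X)=0\rangle$. A bounded continuous weight depending on the underlying Gaussian variables may be inserted on both sides. By equality of measures, so may an indicator.
* **Gaussian concentration** [17, Thm. 5.5]. If $\psi$ is a $1$-Lipschitz function of a Gaussian vector with covariance at most $\tau^2$, then $\log\mathbb Ee^{r(\psi-\mathbb E\psi)}\le r^2\tau^2/2$ for all real $r$.
* **Cramér's theorem** [18, Thm. 6.1.3]. Let $\bar T$ be the mean of $S$ independent copies of a random vector $T$. Then $S^{-1}\log\mathbb P(|\bar T-\mathbf x|<\epsilon)$ tends to $\inf_{\hat{\mathbf x}}[\hat{\mathbf x}\cdot\mathbf x+\log\mathbb Ee^{-\hat{\mathbf x}\cdot T}]$ as $S\to\infty$ and then $\epsilon\to0$.

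We apply the first to $\Psi=WN-Y$, in each orthant and on the set where $N$ has rank $n$. The derivative is block diagonal over replicas. A replica with support $I$ contributes the determinant of $J=1+W_{II}+\frac\mu S\mathbf 1_I\mathbf 1_I^T$, which is almost surely invertible.

For such a replica, let $v=N/|N|$ and $u=\mathbf 1_I/\sqrt k$, two unit vectors of $\mathbb R^I\subset\mathbb R^S$. Taking orthogonal complements in $\mathbb R^I$, define
$$
B=(1-uu^T)(1+W_{II}):\ v^\perp\to u^\perp. \tag{7}
$$
At an equilibrium $JN=\kappa\sqrt k\,u$. So $J$ is block triangular and $|\det J|=(\kappa\sqrt k/|N|)\,|\det B|$. For a set $\Omega$ of $n$-tuples of rank $n$, with $k$ species present in each replica, and an event $G$, we obtain
$$
\big\langle\mathbb 1_G\,\#\{X\in\Omega:WN=Y\}\big\rangle=\int_\Omega dX\;\mathcal P(X)\;\mathbb E_X\Big[\mathbb 1_G\prod_{a=1}^n\frac{\kappa\sqrt k}{|N^a|}\,|\det B_a|\Big]. \tag{8}
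$$
Here $\mathcal P(X)$ is the density of $WN$ at $Y$, and $\mathbb E_X$ is the expectation given $WN=Y$. The following lemmas treat the density, the determinants and the volume.

**Lemma 1 (forces).** *If $N$ has rank $n$, then $WN$ is non-degenerate and $\mathcal P(X)=c_n\,e^{S\mathfrak p_n(\mathbf x(X))}$, where $c_n>0$ depends only on $n$ and $\gamma$.*

**Lemma 2 (the conditioning does not matter).** *There is a sequence $\Lambda=\Lambda(S)$, depending only on $\sigma,\gamma,\phi$, with the following property. Let $|I|=k$. Let $E$ be an $S\times n$ matrix with orthonormal columns, whose range contains a unit vector $v\in\mathbb R^I$. Define $B$ by (7), let $\mathbb E$ be the expectation given $WE=Z$, and put $\rho=\|Z\|$.*

*(a) For each fixed $r\ge1$, $\ \frac1r\log\mathbb E|\det B|^r\le\Lambda+C(1+\rho)S^{3/4}$.*

*(b) Suppose each unit vector of $v^\perp\subset\mathbb R^I$ is the restriction to $I$ of a vector of norm at most $S$ orthogonal to the columns of $E$. (For $n=1$ this is automatic.) Then $\mathbb E\log|\det B|\ge\Lambda-C(1+\rho)S^{3/4}$.*

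*The constants do not depend on $I,E,v,Z$.*

**Lemma 3 (volume).** *Let $\mathbf x$ be as in Theorem 1. Let $\Omega$ be the set of $X$ with $|\mathbf x(X)-\mathbf x|<\epsilon$ and exactly $k$ positive entries in each column. Let $\Omega'$ be the subset on which, for each $a\le n$, species $a$ is present only in replica $a$, with $N^a_a\ge1$. As $S\to\infty$ and then $\epsilon\to0$, the upper and lower exponential rates of both volumes tend to $\inf_{\hat{\mathbf x}}[\hat{\mathbf x}\cdot\mathbf x+\mathcal J_n(\hat{\mathbf x})]$.*

### 3.4 The determinant and the May bound: a linear system has one solution

Lemma 2 does not give the value of $\Lambda$. We now find it by counting.

**Lemma 4.** *$\Lambda/S\to\mathfrak d(\phi)$.*

*Proof.* Almost surely, $(1+W_{II})N=u$ has exactly one solution $N\in\mathbb R^I\setminus\{0\}$. Apply the Kac-Rice formula, and write $N=v/s$ with $|v|=1$ and $s>0$. The volume element is $s^{-k-1}ds\,dv$, and the Jacobian is $s|\det B|$. The density is $s^kg(s,v)$, where $g$ is the density of $W_{II}v$ at $su-v$. The powers of $s$ cancel, leaving
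$$
1=\int_0^\infty ds\int_{|v|=1}dv\;g(s,v)\,\big\langle|\det B|\ \big|\ W_{II}v=su-v\big\rangle. \tag{9}
$$
The block $W_{II}$ is independent of the other entries of $W$, so we may also condition $Wv$ to vanish outside $I$. Lemma 2 with $n=1$ and Jensen's inequality then show that the conditional expectation is $\exp[\Lambda+O((1+s)S^{3/4})]$.

The vector $W_{II}v$ has variance $(1+\gamma)\sigma^2/S$ along $v$ and $\sigma^2/S$ in the orthogonal directions. With $c=u\cdot v$, this gives
$$
g=\frac1{\sqrt{1+\gamma}}\Big(\frac S{2\pi\sigma^2}\Big)^{k/2}e^{-SH/(2\sigma^2)},\qquad H=s^2(1-c^2)+\frac{(sc-1)^2}{1+\gamma}.
$$
The measure $dv$ projects to $(2\pi e/k)^{k/2}e^{o(S)}(1-c^2)^{(k-3)/2}dc$. Since $H\ge(s-1)^2/2$, large $s$ are negligible, and Laplace's method applies to the integral over $(s,c)$.

Put $\tau=1-c^2$. At fixed $\tau$ the minimum of $H$ is $\tau/(1+\gamma\tau)$, attained at $c\ge0$ and $s=c/(1+\gamma\tau)$. So (9) yields
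$$
\lim_{S\to\infty}\frac\Lambda S=\min_{0<\tau\le1}\Big\{\frac\phi2\Big(\log\frac{\sigma^2\phi}\tau-1\Big)+\frac{\tau}{2\sigma^2(1+\gamma\tau)}\Big\}.
$$
The derivative in $\tau$ has the sign of $\tau/(1+\gamma\tau)^2-\sigma^2\phi$, which is increasing. If $\phi>\phi_{\rm May}$, the minimum is at $\tau=1$. Otherwise it is at $\tau=\sigma^2\phi(1+\gamma\tau)^2$, where $1+\gamma\tau=2/(1+s_\phi)$. These are the two cases of (5). ∎

*Proof of Theorem 1.* Use (8) with $\mathbb 1_G=1$. For small $\epsilon$, the factors $\kappa\sqrt k/|N^a|$ are bounded above and away from zero on $\Omega$. Take $E=N(SQ)^{-1/2}$ in Lemma 2. Then $\rho^2=\operatorname{tr}Q^{-1}V$ is bounded on $\Omega$ as well.

Hölder's inequality and Lemma 2(a) give $\mathbb E_X\prod_a|\det B_a|\le e^{n\Lambda+o(S)}$, uniformly on $\Omega$.

Now let $X\in\Omega'$, and let $y\perp N^a$ be a unit vector carried by the support of $N^a$. With $\mathbf e_b$ the coordinate vectors, set
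$$
\tilde y=y-\sum_{b\ne a}\frac{y\cdot N^b}{N^b_b}\,\mathbf e_b .
$$
This vector extends $y$, is orthogonal to every replica, and has norm $O(\sqrt S)$. So Lemma 2(b) applies, and Jensen's inequality gives $\mathbb E_X\prod_a|\det B_a|\ge e^{n\Lambda-o(S)}$, uniformly on $\Omega'$.

Insert these bounds in (8). Lemmas 1, 3 and 4, with the continuity of $\mathfrak p_n$ at $\mathbf x$, give the result. ∎

## 4. Typical versus average counts: a test on the row sums

Let $w_j(\Delta)=\int_{-\infty}^\Delta(\Delta-s)^je^{-s^2/2}\,ds/\sqrt{2\pi}$. We call $\phi$ a *cavity diversity* if $\phi=w_0(\Delta)$ for a solution $\Delta$ of the cavity equation [12]
$$
\sigma^2\big[w_2(\Delta)+\gamma w_0(\Delta)\big]^2=w_2(\Delta). \tag{10}
$$
By analyticity, these values are isolated in $(0,1)$.

**Theorem 2.** *If $\phi$ is not a cavity diversity, there is $\eta>0$ such that $\mathcal N(\phi)\le e^{-\eta S}\langle\mathcal N(\phi)\rangle$ with probability tending to one. Consequently $\Sigma^{(Q)}(\phi)\le\max\{\Sigma^{(A)}(\phi)-\eta,\,0\}$.*

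The idea is that the row sums of a typical $W$ have a Gaussian histogram. Conditioning on an equilibrium distorts this histogram unless (10) holds.

*Proof.* For one configuration with $k$ species present, put
$$
q=\frac{|N|^2}S,\qquad \beta=\frac m{\sqrt q},\qquad \Delta=\frac h{\sigma\sqrt q},\qquad y=\frac Y{\sigma\sqrt q},\qquad \nu=\frac N{\sqrt q}=\sigma\max(\Delta-y,0).
$$
A bar denotes the average over species, so $\bar\nu=\beta$ and $\overline{\nu^2}=1$. Call $X$ *regular* if $\overline{y^2}\le9$ and $\beta\ge\beta_0$, for a small constant $\beta_0>0$. On regular configurations $\Delta$ is bounded, because $\Delta=y_i+\nu_i/\sigma$ for each of the $k$ species present.

*Step 1: with probability tending to one, all equilibria with $k$ species are regular.* We can write $W=\sigma(a_1\Gamma+a_2\Gamma^T)/\sqrt S$, where $a_1^2+a_2^2=1$ and $\Gamma$ has independent standard Gaussian entries. The operator norm of $\Gamma$ is at most $(2+o(1))\sqrt S$ with probability tending to one [19]. That of $W$ is then at most $3\sigma$, which gives $\overline{y^2}\le9$.

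An equilibrium with support $I$ solves $(1+W_{II})N=h\mathbf 1_I$. Its direction is therefore $\pm v$, where $v$ is the direction of the solution counted in (9), and $\beta=\|v\|_1/\sqrt S$. The estimates following (9) show that $v$ has density at most $e^{CS}$ relative to the uniform law on the sphere. Under that law, $\|v\|_1<\beta_0\sqrt S$ has probability at most $(C\beta_0)^k$. Indeed, the corresponding sector of the unit ball lies in an $\ell^1$ ball of volume $(2\beta_0\sqrt S)^k/k!$. For small $\beta_0$, a union bound over the at most $2^S$ supports completes the step.

*Step 2: a regular equilibrium distorts the row sums.* Let $R=W\mathbf 1/\sigma$. Let $\mathcal D$ be the quadratic Wasserstein distance between the empirical law of the $R_i$ and the standard Gaussian law. The covariance of $R$ is $1+\gamma\mathbf 1\mathbf 1^T/S$, so $\mathcal D\to0$ in probability. We claim that, for some $\delta>0$ and all large $S$,
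$$
\mathbb E_X\mathcal D\ge2\delta\quad\text{for every regular }X. \tag{11}
$$
Split $\mathbf 1=\beta\nu+(\mathbf 1-\beta\nu)$ into orthogonal parts. The conditioning formula (12) of the Appendix shows that, under $\mathbb E_X$,
$$
R=\beta y'+\sqrt{1-\beta^2}\,g+\text{remainder},\qquad y'=y+\theta\nu,\qquad \theta=\gamma\big(\bar y/\beta-\overline{y\nu}\big).
$$
Here $g$ is a standard Gaussian vector. The remainder lies in the span of $\mathbf 1$ and $\nu$, and its squared norm has bounded mean.

Suppose (11) fails. Then $\mathbb E_X\mathcal D\to0$ along a sequence of regular configurations, and we may assume that the bounded numbers $\beta,\theta,\Delta$ converge. The empirical characteristic function and second moment of $R$ tend to the standard Gaussian ones. Remove the contribution of $g$ from each, and use $\beta\ge\beta_0$. It follows that the empirical law of $y'$ tends to the standard Gaussian, together with its second moment.

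Put $\lambda=1/\sigma-\theta$. An absent species has $y_i'>\Delta$, and a present one has $\Delta-y_i'=\lambda\nu_i$. Hence
$$
\max(\Delta-y',0)=\max(\lambda,0)\,\nu .
$$
Taking second moments gives $\lambda=\sqrt{w_2(\Delta)}>0$ in the limit. The same identity then gives $\phi=w_0(\Delta)$ and $\overline{y'\nu}\to-w_0/\lambda$. The formula for $\theta$ is unchanged when $y$ is replaced by $y'$, so $\theta\to\gamma w_0/\lambda$. Therefore
$$
\frac1\sigma=\lambda+\theta=\frac{w_2+\gamma w_0}{\sqrt{w_2}} .
$$
This makes $\phi$ a cavity diversity, a contradiction.

*Step 3: conclusion.* Let $G=\{\mathcal D\le\delta\}$. The function $\mathcal D$ is $S^{-1/2}$-Lipschitz in $R$, whose conditional covariance is at most $2$. So (11) and Gaussian concentration give $\mathbb E_X\mathbb 1_G\le e^{-S\delta^2/4}$ for regular $X$. By the Cauchy-Schwarz inequality and Lemma 2 with $\rho\le3\sigma$,
$$
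\mathbb E_X\big[\mathbb 1_G|\det B|\big]\le e^{\Lambda+o(S)-S\delta^2/8}\le e^{-S\delta^2/9}\,\mathbb E_X|\det B| .
$$
By (8), the number of regular equilibria multiplied by $\mathbb 1_G$ has mean at most $e^{-S\delta^2/9}\langle\mathcal N(\phi)\rangle$. Since $\mathbb P(G)\to1$, Step 1 and Markov's inequality prove the first assertion with $\eta=\delta^2/10$. The second follows because $\mathcal N(\phi)\le2^S$. ∎

## 5. Uncorrelated interactions: the May bound and the cavity point

For $\gamma=0$, equation (10) reads $\sigma^2w_2(\Delta)=1$. It has a unique solution $\Delta_*$, and we write $\phi_{\rm cav}=w_0(\Delta_*)$. Part (a) below was found numerically in [1]. Part (b) shows that the equality $\Sigma^{(Q)}=\Sigma^{(A)}$ for $\phi<\phi_{\rm cav}$ fails even where $\Sigma^{(A)}$ is positive.

**Corollary.** *Let $\gamma=0$ and $\sigma>\sqrt2$.*

*(a) For each fixed $\phi\le\phi_{\rm May}$, $\ \mathcal N(\phi)=0$ with probability tending to one.*

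*(b) Suppose $\Delta_*+\mu w_1(\Delta_*)>0$, so that the cavity solution has bounded abundances. Then $0\le\Sigma^{(Q)}(\phi)<\Sigma^{(A)}(\phi)$ for all $\phi\ne\phi_{\rm cav}$ close enough to $\phi_{\rm cav}$, on either side.*

*Proof.* Since $w_2(\Delta_*)=\sigma^{-2}<\frac12=w_2(0)$, we have $\Delta_*<0$. The identity $w_2=w_0+\Delta w_1$ then gives $\phi_{\rm cav}>\phi_{\rm May}$.

For $n=1$, choose $\hat{\mathbf x}$ so that $\hat{\mathbf x}\cdot T=[(X-h)^2-h^2]/(2\sigma^2q)$. Then (3) reduces to $\mathcal A_1=\mathfrak d(\phi)$. By convexity, this choice is the minimizer exactly when $\mathbf x$ is the mean of $T$ under the Gaussian law with mean $h$ and variance $\sigma^2q$. That condition forces $\sigma^2w_2(\Delta)=1$ and $\phi=w_0(\Delta)$, that is, $\phi=\phi_{\rm cav}$.

(a) Here $\mathfrak d(\phi)=0$ and $\phi\neq\phi_{\rm cav}$, so the rate in Theorem 1 is negative at every $\mathbf x$, for every $\mu$. By a finite covering, any given compact subset of $\{q>0\}$ contains the order parameters of no equilibrium, with probability tending to one.

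By Step 1 above, it remains to exclude regular equilibria. Multiplying one by $\kappa/(\kappa+m)$ gives a regular equilibrium of the model with $\mu+1$ in place of $\mu$, and its mean abundance is below $\kappa$. The rescaled equilibrium satisfies $\sqrt q\le\kappa/\beta_0$, $\ \kappa=h+(\mu+1)m\le C\sqrt q$ and $\xi\le Cq$. Its order parameters thus lie in a fixed compact subset of $\{q>0\}$.

(b) Define $q$ by $\sigma\sqrt q\,(\Delta_*+\mu w_1(\Delta_*))=\kappa$. Let $\mathbf x$ be the mean of $T$ under the Gaussian law with mean $\sigma\sqrt q\,\Delta_*$ and variance $\sigma^2q$. It meets the condition above, so its rate is $\mathfrak d(\phi_{\rm cav})>0$. The covariance of $T$ is non-degenerate, so by the inverse function theorem the rate is continuous near $\mathbf x$, also in the coordinate $\phi$. Theorem 1 gives $\Sigma^{(A)}>0$ near $\phi_{\rm cav}$, and Theorem 2 concludes. ∎

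## 6. Conclusions

For $|\gamma|<1$ and non-singular overlaps, the replicated action of [1] follows from Gaussian conditioning, concentration and Cramér's theorem. Its determinant term is fixed by the normalization (9). The May bound appears as the diversity at which a one-variable minimum reaches the end of its interval.

Whether a saddle point of (6) gives the typical count remains open. Theorem 2 does not contradict that functional. It shows that the annealed solution cannot take its place below $\phi_{\rm cav}$. We have not estimated the gap, which may be numerically small.

## Appendix A. The three factors: proofs

### A.1 The forces, and the conditional law of the interactions

Let $E$ be an $S\times n$ matrix with orthonormal columns, and complete it to an orthonormal basis $(E,E_\perp)$. By (1), $E_\perp^TWE$ has independent entries of variance $\sigma^2/S$ and is independent of $E^TWE$. The only other block correlated with $WE$ is $E^TWE_\perp$, whose regression on $WE$ is $\gamma(E_\perp^TWE)^T$. So $W$ conditioned on $WE=Z$ has the law of
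$$
\tilde W=W+UE^T+\gamma\,EU^T(1-EE^T),\qquad U=Z-WE. \tag{12}
$$
Conditioning decreases Gaussian covariances, so that of $\tilde W$ is at most $2\sigma^2/S$.

*Proof of Lemma 1.* Take $E=N(SQ)^{-1/2}$ and $M=\sqrt S\,WE/\sigma$. This is a standard Gaussian matrix, except that the symmetric and antisymmetric parts of $E^TM$ have their variances multiplied by $1+\gamma$ and $1-\gamma$. Its density is therefore
$$
c_n(2\pi)^{-Sn/2}\exp\Big[-\frac12\Big(\|M\|^2-\frac{\gamma}{1+\gamma}\|(E^TM)_+\|^2+\frac{\gamma}{1-\gamma}\|(E^TM)_-\|^2\Big)\Big].
$$
The change of variables $WN=\sigma MQ^{1/2}$ contributes $\det(\sigma^2Q)^{-S/2}$. At $WN=Y$ we have $\|M\|^2=S\operatorname{tr}(Q^{-1}V)/\sigma^2$ and $E^TM=\sqrt S\,Q^{-1/2}KQ^{-1/2}/\sigma$. Since $\|A_\pm\|^2=\pm\operatorname{tr}A_\pm^2$, this gives (4). ∎

### A.2 The conditioned determinant

*Proof of Lemma 2.* Set
$$
t=S^{-1/3},\qquad L(A)=\tfrac12\log\det(1+A^TA/t^2),\qquad \Lambda=(k-1)\log t+\langle L(1+W_{II})\rangle .
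$$
The gradient $A(t^2+A^TA)^{-1}$ of $L$ has operator norm at most $1/(2t)$. Hence
$$
|L(A)-L(A')|\le\sqrt{\operatorname{rank}(A-A')}\;\|A-A'\|/(2t). \tag{13}
$$
Realize the conditioning by (12). The matrix $(1-uu^T)(1+\tilde W_{II})(1-vv^T)$ has the same non-zero singular values as $B$. It differs from $1+W_{II}$ by a matrix of rank at most $2n+2$ and norm at most
$$
2\|U\|+|(1+W_{II})v|+|(1+W_{II})^Tu| .
$$
This bound has mean at most $C(1+\rho)$. By (13), the regularized log-determinant $\mathcal L=\frac12\log\det(B^TB+t^2)=(k-1)\log t+L(B)$ satisfies
$$
|\mathbb E\mathcal L-\Lambda|\le C(1+\rho)S^{1/3}. \tag{14}
$$

(a) By (13), $\mathcal L$ is a $\sqrt S/(2t)$-Lipschitz function of $\tilde W$. Gaussian concentration gives $\frac1r\log\mathbb Ee^{r\mathcal L}\le\mathbb E\mathcal L+r\sigma^2/(4t^2)$. Now use $|\det B|\le e^{\mathcal L}$ and (14).

(b) We bound the mean of $\mathcal L-\log|\det B|$. Choose an orthonormal basis $v_1,\dots,v_{k-1}$ of $v^\perp$ whose first $k-n$ vectors are orthogonal to the columns of $E$. Set $\tilde v_j=v_j$ for these. For the others, let $\tilde v_j$ be the extension given by the hypothesis. The columns of $B$ are $b_j=Bv_j$.

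For $y\in u^\perp$, the translation $W\mapsto W+y\tilde v_j^T$ shifts $b_j$ by $y$. It preserves $WE$ and all the other columns. Restrict the density (1) to the orbits of these translations. This shows that, given $WE$ and the other columns, $b_j$ is Gaussian with covariance at least $(1-|\gamma|)\sigma^2/(S|\tilde v_j|^2)$. A non-central $\chi$ variable dominates a central one. So for any subspace of $u^\perp$ of codimension $d$ determined by the other columns,
$$
\text{the distance from }b_j\text{ to the subspace stochastically dominates }\ \frac{\chi_d}{C\sqrt S\,|\tilde v_j|}. \tag{15}
$$

Let $\ell=\lceil S^{2/3}\rceil$, and let $B'$ be $B$ without its last $\ell$ columns. The $j$-th diagonal entry of $(B'^TB')^{-1}$ is the inverse squared distance from $b_j$ to the span of the other columns of $B'$. That span has codimension $\ell+1$. Moreover $|\tilde v_j|=1$ and $\mathbb E\chi_{\ell+1}^{-2}=1/(\ell-1)$. So (15) gives
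$$
\mathbb E\big[\log\det(B'^TB'+t^2)-\log\det(B'^TB')\big]\le t^2\,\mathbb E\operatorname{tr}(B'^TB')^{-1}\le \frac{Ct^2S^2}{\ell}\le CS^{2/3}.
$$

Now restore the last $\ell$ columns one at a time. Each multiplies the regularized Gram determinant by at most $|b_j|^2+t^2$, whose logarithm has mean at most $C(1+\rho)$. Each multiplies the unregularized one by the squared distance from $b_j$ to the span of the preceding columns. By (15), the logarithm of that distance has mean at least $-C\log S$. Therefore
$$
\mathbb E\big[\mathcal L-\log|\det B|\big]\le C(1+\rho)S^{2/3}\log S,
$$
and (14) concludes. ∎

### A.3 The volume

*Proof of Lemma 3.* Apply Cramér's theorem to $T$, with rows drawn from the density $e^{-\pi|X|^2}$ on $\mathbb R^n$. Since $|X|^2$ is a linear function of $T$, passing to Lebesgue measure only shifts $\hat{\mathbf x}$. So the volume of $\{|\mathbf x(X)-\mathbf x|<\epsilon\}$ has the stated rate. This set contains $\Omega$, which proves the upper bound.

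For the lower bound take $\epsilon'\ll\eta\ll\epsilon$, and reserve the first $\lceil\eta S\rceil$ rows. Let the other rows have order parameters within $\epsilon'$ of $\mathbf x$. Each column then lacks $\phi\eta S+O(\epsilon'S)$ positive entries. Since $0<\phi<1$, we can choose the signs in the reserved rows so that every column has exactly $k$ positive entries and the first $n$ rows are positive exactly on the diagonal.

Let the absolute values of the reserved entries range over $[1,2]$. This multiplies the volume by one and moves the order parameters by $O(\eta)$, so the resulting matrices lie in $\Omega'$. The lower rate of $\Omega'$ is thus at least $1-\eta$ times the stated one. Let $\eta\to0$. ∎
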